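# Breakdown and Control of k-MIP Transformers and the Depth Needed to Approximate Full Attention Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-Maximum Inner Product (k-MIP) attention, a node reads only $k$ nodes per head, but it chooses them by searching the whole graph. Can its output reflect the bulk of the $N$ nodes, or can a few nodes always dictate it? We study this question for node-level outputs, categorical features and freely chosen positional encodings. We construct depth-$L$ k-MIP transformers that distinguish the all-0 from the all-1 input despite $\Omega(N^{1-1/F_{L+1}})$ corrupted nodes, where $F_j$ is the $j$-th Fibonacci number. Conversely, if $k$, the number of heads and the number of values of each hidden row are bounded, then fixing $O(N^{1-2^{1-L}}\log N)$ nodes always freezes the output. For each fixed $L$, this second exponent is attained with a large constant number of heads. We deduce that $\log_\varphi\log_2N+3$ blocks, with $\varphi$ the golden ratio, approximate any fixed full-attention transformer without positional encodings on all inputs. For fixed $k$ and head count, beating an attention-free model by a fixed margin requires $\Omega(\log\log N)$ blocks. Finally, we show that the Fibonacci exponent is exact for AND/OR circuits, which sharpens a 1996 theorem of Chaudhuri and Radhakrishnan.

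## 1 Introduction

Graph transformers use global attention so that a prediction at one node can depend on the entire graph. De Schouwer et al. (2026) make this affordable with k-MIP attention, which keeps the $k$ highest-scoring keys of each query. They prove that k-MIP transformers approximate full-attention transformers in $L^p$ for $p<\infty$, with $N$ fixed and depth unrestricted.

Such a guarantee leaves open how many nodes a prediction really rests on. One full-attention layer can average all features, and an average withstands the corruption of a constant fraction of them. With a fixed sparse pattern and $h$ heads, fixing $(hk+1)^L$ nodes determines the output. k-MIP attention fits neither description. It reads as few nodes as a fixed pattern does, but changing those nodes may only cause others to be selected. We ask how many nodes it takes to fool a k-MIP transformer, and how many it takes to freeze its output.

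Our contributions are as follows.

- We construct k-MIP transformers that withstand $\Omega(N^{1-1/F_{L+1}})$ corrupted nodes. The exponents for $L=2,3,4,5$ are $\frac12,\frac23,\frac45,\frac78$.
- For fixed $k$ and $L$, boundedly many values per hidden row and a sufficiently large constant number of heads, we show that the exponent for freezing the output is exactly $1-2^{1-L}$. Further heads or a larger constant $k$ do not raise it.
- We prove that the exponent for AND/OR circuits is exactly $1-1/F_{L+1}$, for fooling and for freezing alike.
- For categorical features and suitable positional encodings, we show that $\Theta(\log\log N)$ blocks are necessary and sufficient to approximate a fixed context-dependent full-attention transformer uniformly to small constant error. Here $k$ and the number of heads are constant.

## 2 Related work

### 2.1 Top-k and hard attention

Hahn (2020) showed that fixing a constant fraction of the input makes a constant-depth hard-attention transformer depend on boundedly many symbols. Barceló et al. (2024) deduced that such transformers cannot compute approximate majority. Ding (2026) proved average-case lower bounds for top-$k$ networks with bounded hidden states, using random restrictions and a switching lemma. Like Ding, we allow arbitrary pairwise scores in our impossibility results. Our restrictions, however, fix only a vanishing fraction of the nodes, and we look for the least possible number.

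### 2.2 Deterministic restrictions and approximate counting

Chaudhuri (1993) proved an $\Omega(\log\log n)$ bound for approximate counting on concurrent-write parallel machines with linearly many processors, and Goldberg and Zwick (1995) gave a matching algorithm. The exact-arithmetic case of our Theorem 1 is an attention counterpart of Chaudhuri's bound, and the strategy of fixing a few inputs layer by layer comes from this line of work.

Chaudhuri and Radhakrishnan (1996) showed that a depth-$d$ circuit with $N$ gates can be made constant by setting $O(N^{1-4^{-d}})$ inputs. This gives a size lower bound of $n^{1+\Omega(4^{-d})}$ for promise majority. Cook (2020) gave circuits of size $n^{1+O(2^{-d/2})}$. We show that the correct base is $\varphi$. The expander tools in our constructions are standard (Hoory et al., 2006).

## 3 Setting

### 3.1 k-MIP transformers with positional encodings

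Each node $i\in[N]$ has a feature $x_i$ in a finite set $\Sigma$ with $|\Sigma|\ge2$. Its input row concatenates an embedding of $x_i$ with a positional encoding, which may depend arbitrarily on $i$ and $N$ but not on $x$. A block maps $\boldsymbol X$ to $\boldsymbol Y+\texttt{MLP}(\boldsymbol Y)$, where $\boldsymbol Y=\boldsymbol X+\texttt{k-MIP}(\boldsymbol X)$ and the MLP is a two-layer ReLU network.

Each of the $h$ heads applies softmax to the $k\le N$ largest scaled query–key products of a row. Ties are broken by a fixed order on (node, row) pairs. We write $z_i^\ell(x)$ for row $i$ after $\ell$ blocks. The output at node $i$ is a linear function of $z_i^L$.

**Definition 1 ($S$-state transformer).** A transformer is *$S$-state* if every $z_i^\ell$ takes at most $S$ values as $x$ ranges over $\Sigma^N$.

For example, this holds with $S=2^b$ if the input-dependent channels are rounded to $b$ bits in total. Our impossibility results permit such rounding. Our constructions are $S$-state without it.

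### 3.2 Breakdown and control

**Definition 2.** The *control number* $\mathrm{ctrl}(f)$ of a function $f$ on $\Sigma^N$ is the least number of features that can be fixed so that $f$ becomes constant. For $\Sigma=\{0,1\}$, the *breakdown number* $\mathrm{bd}(f)$ is the least $B$ such that $f(x)=f(y)$ for some $x$ with at most $B$ ones and some $y$ with at most $B$ zeros.

The control number is the minimum certificate size of $f$. Filling the unfixed nodes with zeros, and then with ones, shows that $\mathrm{bd}(f)\le\mathrm{ctrl}(f)$. The mean, which one full-attention layer computes, has breakdown number $\lceil N/2\rceil$. Throughout, $F_1=F_2=1$ and $\varphi=(1+\sqrt5)/2$.

## 4 Expressive power

### 4.1 Breakdown and control of k-MIP transformers

We first bound the control number of every k-MIP transformer, whatever its width, weights and encodings.

**Theorem 1.** *Let $f$ be the output at one node of a k-MIP transformer with $L\ge1$ blocks and $h$ heads. Take $(\Lambda,s)=(hk+2,|\Sigma|)$ or, if the transformer is $S$-state, $(\Lambda,s)=(2,S)$. With $R=N^{1/\Lambda^{L-1}}$,*
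$$\mathrm{ctrl}(f)\le 17\,\Lambda hks\,(1+\ln R)\,\frac NR .$$

**Theorem 2.** *Let $\Sigma=\{0,1\}$. There are absolute constants $c>0$ and $h_0$ such that, for all $L\ge1$ and $k\le N$, the following k-MIP transformers exist. Each has $L$ blocks, head dimension 3 and width $O(L)$.*

*(a) For every $N\ge2$, a 2-state transformer with 40 heads whose output has breakdown number at least $cN^{1-1/F_{L+1}}$.*

*(b) For every $N\ge N_0(L)$, a 3-state transformer with $h_0$ heads whose output has control number at least $cN^{1-2^{1-L}}$.*

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices C and D. We note three consequences.

**The exact control exponent.** For fixed $L$, $k$, $S\ge3$ and $h\ge h_0$, the largest control number of an $S$-state transformer is $N^{1-2^{1-L}}$ up to a factor $O(\log N)$. The parameters $h$, $k$ and $S$ affect only the constant.

**Selection matters more than the receptive field.** Two blocks with constant $h$ and $k$ read a constant number of features, yet they can withstand order $\sqrt N$ corrupted nodes. The nodes that are not selected still contribute, because their absence from the top $k$ carries information.

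**GraphGPS.** On a fixed graph of maximum degree $\Delta$, message passing can be treated as $\Delta$ additional heads, each of which always ranks one neighbour first. Edge states can be stored in the rows of their endpoints. Theorem 1 therefore applies to GPS+k-MIP with $h+\Delta$ in place of $h$.

### 4.2 Comparison to AND/OR circuits

We consider circuits with unbounded fan-in and free negations. Size counts inputs and gates.

**Theorem 3.** *Every AND/OR circuit of depth $L$ and size at most $N$ has control number $O(N^{1-1/F_{L+1}}\log N)$, with an absolute constant. For every fixed $L$, there are such circuits with breakdown number $\Omega(N^{1-1/F_{L+1}})$.*

From depth 3 on, 3-state k-MIP transformers can thus be polynomially harder to freeze than any circuit of the same depth and size $O(N)$. At depth 3 the exponents are $3/4$ and $2/3$.

**Corollary 1.** *For fixed $d\ge4$ and large $n$, the least size of a depth-$d$ circuit that separates $n$-bit strings with at most $n/3$ ones from those with at least $2n/3$ ones is $n^{1+\Theta(\varphi^{-d})}$, with absolute constants in the exponent.*

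Both statements are proved in Appendix E.

### 4.3 Uniform approximation of full-attention transformers

Let $T_{full}$ be a full-attention transformer of any depth, with fixed weights and without positional encodings or masks. Let $\mu_x$ be the histogram of the features. A head at a node with feature $a$ returns
$$\frac{\sum_b\mu_x(b)e^{s_{ab}}v_b}{\sum_b\mu_x(b)e^{s_{ab}}},$$
where $s_{ab}$ and $v_b$ are the scores and values. By induction over blocks, the output at node $i$ is $\Phi(x_i,\mu_x)$, where each $\Phi(a,\cdot)$ is continuous on the whole simplex and independent of $N$. Define
$$\epsilon_0=\tfrac12\max_{a,\mu,\nu}\|\Phi(a,\mu)-\Phi(a,\nu)\|_\infty .$$
A model that sees only $x_i$ achieves error $\epsilon_0$ by returning coordinatewise midpoints.

**Theorem 4 (Uniform approximation).**

*(a) For every $\epsilon>0$ there are $h$ and $S$ with the following property. For all $N\ge2$ and $k\le N$, some $S$-state k-MIP transformer with positional encodings, $h$ heads of dimension 3 and at most $\log_\varphi\log_2N+3$ blocks has error at most $\epsilon$ at every node on every $x\in\Sigma^N$.*

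*(b) Fix $\epsilon<\epsilon_0$, $h$ and $k$. Any k-MIP transformer with error at most $\epsilon$ at every node on every $x\in\Sigma^N$ has at least $\log_{hk+2}\log_2N-O(1)$ blocks. If it is $S$-state for a fixed $S$, it has at least $\log_2\log_2N-O(1)$ blocks.*

The proof is in Appendix F. For $S$-state models, the best worst-case error is thus asymptotically that of an attention-free model when $L\le(1-\delta)\log_2\log_2N$ for a fixed $\delta>0$. With enough heads and states, it falls below any fixed $\epsilon$ by depth $1.45\log_2\log_2N+3$. This depth does not depend on the depth of $T_{full}$.

## 5 Conclusion and limitations

A k-MIP output can rest on $N^{1-e^{-\Theta(L)}}$ nodes, and this rate sets the worst-case depth needed to replace full attention.

We have not determined the exact breakdown exponent of k-MIP transformers for $L\ge3$. For bounded $S$, $k$ and $h\ge40$, it lies between $1-1/F_{L+1}$ and $1-2^{1-L}$. The exact control exponent needs the $S$-state assumption with small $S$, so it does not cover logarithmic precision. Our encodings are obtained by the probabilistic method, and our constants are very large. The impossibility results concern node-level outputs and do not apply after a mean-pooling readout.

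## A Proof of Theorem 1

A *subcube* $Q$ is the set of inputs that agree with some fixed features. An event, meaning a subset of $\Sigma^N$, is *certain* on $Q$ if it contains $Q$. It is *open* if it is neither certain nor disjoint from $Q$. It is *$c$-cheap* on $Q$ if, for every $x\in Q$ in the event, fixing at most $c$ more features as in $x$ makes it certain. Cheapness passes to smaller subcubes.

**Lemma 1.** *Consider an indexed family of at most $P$ events that are $c$-cheap on $Q$, and at most $hP$ ordered lists of distinct members of the family. Let $k,m\ge1$ be integers. After fixing at most $c\frac{kP}{m}(2+\ln hm)$ more features, every list has fewer than $m$ open events before its $k$-th certain event, or in total if it has fewer than $k$ certain events.*

*Proof.* Call a list *long* if it violates the conclusion. Fixing features never makes a list long, and we may assume $m\le P$. In each step, every long list marks its first $m$ open events. We make a most-marked event certain, at cost at most $c$, and every list that marked it scores a hit.

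That event remains certain and is from then on preceded by fewer than $m$ open events in those lists. Hence a list with $k$ hits is not long.

Let $\Psi$ be the sum of $k-\text{hits}$ over the long lists. Initially $\Psi\le khP$. There are at least $\Psi/k$ long lists, so each step lowers $\Psi$ by at least $\max\{1,m\Psi/(kP)\}$. After $\lceil\frac{kP}m\ln hm\rceil$ steps we have $\Psi\le kP/m$, and at most $kP/m$ further steps finish. Since $kP/m\ge1$, the bound follows. ∎

We use only one property of the architecture. In block $\ell+1$, each triple of a node $i$, a value $a$ of $z_i^\ell$ and a head orders the events $\{z_j^\ell=b\}$. The head selects the first $k$ that hold, and $z_i^{\ell+1}$ is determined by $i$, $a$ and the selections.

**Parameters.** Let $M=\lfloor R/(2\Lambda hs)\rfloor$. If $M=0$, the claimed bound exceeds $N$. Otherwise $M\ge R/(4\Lambda hs)$. Starting from $c_0=1$ and $s_0=s$, define
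$$m_\ell=M(2\Lambda)^\ell s_\ell c_\ell,\qquad c_{\ell+1}=hm_\ell c_\ell,\qquad s_{\ell+1}=s_\ell m_\ell^{\Lambda-2}.$$
Then $m_{\ell+1}=2\Lambda h\,m_\ell^\Lambda$ and $2\Lambda hm_0\le R$. By induction, $2\Lambda hm_\ell\le R^{\Lambda^\ell}$.

**The first $L-1$ blocks.** We build nested subcubes $Q_\ell$ on which every $z_j^\ell$ takes at most $s_\ell$ values and every event $\{z_j^\ell=b\}$ is $c_\ell$-cheap. Any subcube can serve as $Q_0$.

Given $Q_\ell$, apply Lemma 1 with $P=Ns_\ell$ and $m=m_\ell$ to the lists of block $\ell+1$, and call the result $Q_{\ell+1}$. This fixes at most
$$\frac{kN}{M(2\Lambda)^\ell}\,(2+\Lambda^\ell\ln R)$$
features. Each selection is now drawn from fewer than $m_\ell$ open events and at most $k$ certain events.

To certify the value of $z_i^{\ell+1}(x)$, certify $z_i^\ell(x)$, and certify $z_j^\ell(x)$ for the node $j$ of each of those open events in the $h$ relevant lists. This costs at most $c_\ell(1+h(m_\ell-1))\le c_{\ell+1}$. Moreover, $z_i^{\ell+1}$ takes at most $s_\ell\binom{m_\ell+k-1}{k}^h\le s_\ell m_\ell^{hk}$ values, and at most $S$ values in the $S$-state case. In both cases this is at most $s_{\ell+1}$.

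**The last block.** On $Q_{L-1}$, make the row $z_i^{L-1}$ of the output node constant. In each of its $h$ lists, make the first open event certain, and repeat this $k$ times or until no open event remains. All selections are then constant, and so is the output. This costs at most $(hk+1)c_{L-1}$, where
$$c_{L-1}=\prod_{\ell\le L-2}hm_\ell\le R^{\Lambda^{L-1}-1}=N/R .$$
The total is at most $\frac{kN}M(4+2\ln R)+2hkN/R\le17\Lambda hks(1+\ln R)N/R$. ∎

## B Tools for the constructions

A *cluster program* gives each node a state in a finite set $\mathcal S$, initially determined by its feature. A round consists of $h$ queries. A query is specified by cluster labels $\kappa:[N]\to\mathbb Z$, addresses $\pi:[N]\to\kappa([N])$ and a test $g:\mathcal S\to\{0,1\}$. It returns to node $i$ the bit
$$\max\{g(\text{state of }j):\kappa(j)=\pi(i)\}.$$
The new state is a function of the round, the old state and the $h$ bits. Unused nodes can be placed in a cluster that is never addressed.

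**Lemma 2.** *For every $k\le N$, an $L$-round cluster program is computed exactly by an $|\mathcal S|$-state k-MIP transformer with $L$ blocks, $h$ heads of dimension 3 and width $|\mathcal S|+h+3hL$.*

*Proof.* Store the state as a one-hot vector $e$ and keep $h$ scratch channels, initially zero. Put $\pi(i),\kappa(i),\kappa(i)^2$ in the positional encoding for every query of every round. The test value $g_j$ and the constant 1 are linear in $e$.

Use the query vector $\sqrt3\,\tau(2\pi(i),-1,\frac12)$, the key $(\kappa(j),\kappa(j)^2,g_j)$ and the value $g_j$. The scaled score is
$$\tau\big(\pi(i)^2-(\pi(i)-\kappa(j))^2+g_j/2\big).$$
Its maximizers lie in the addressed cluster and carry the required bit. Every other node scores at least $\tau/2$ less. Choose $\tau$ with $ke^{-\tau/2}\le1/(3h)$. Head $t$ then writes to its scratch channel a number $o_t\in[0,1]$ within $1/(3h)$ of that bit.

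For $\sigma\in\mathcal S$ and $a\in\{0,1\}^h$, let
$$u=1-e_\sigma+\sum_{t:a_t=0}o_t+\sum_{t:a_t=1}(1-o_t).$$
Then $u\le1/3$ for the true state and bits, and $u\ge2/3$ for every other pair. So $\mathrm{ReLU}(2-3u)-\mathrm{ReLU}(1-3u)$ is the exact indicator of $(\sigma,a)$. The MLP uses these indicators to add the new one-hot vector. It also subtracts the old vector and the scratch values, which are nonnegative. ∎

From now on, $\eta=2^{-22}$.

**Lemma 3.** *There is an absolute constant $m^*\ge4$ with the following property. Let $m^*\le m\le m'$ be divisors of $N$, let $n=N/m$, and partition $[N]$ into groups of size $m'$. Each node can be given a list of 40 picks from $[n]$ such that:*

*(a) Every set $W$ of at most $nm^{-2/5}$ nodes picks at least $36|W|$ distinct elements.*

*(b) For every $Z\subseteq[n]$ with $|Z|\le\eta n$, there are at most $n/m'$ groups in which at least a quarter of the nodes have a pick in $Z$.*

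*Proof.* Choose all picks independently and uniformly.

For (a), let $|W|=w$ and expose its picks one at a time. Each repeats an earlier one with probability at most $40w/n$. So the probability that some $W$ of size $w$ has at least $4w$ repeats is at most
$$(eN/w)^w\,2^{40w}(40w/n)^{4w}=\big(C_0m(w/n)^3\big)^w\le(C_0m^{-1/5})^w,$$
where $C_0=e2^{40}40^4$. For large $m^*$, the sum over $w\ge1$ is at most $1/3$.

For (b), a node has a pick in $Z$ with probability at most $40\eta<2^{-16}$. A group therefore meets the condition with probability at most $2^{m'}2^{-4m'}=2^{-3m'}$. Let $t=\lfloor n/m'\rfloor+1$. There are at most $(em)^t\le2^{m't}$ sets of $t$ groups and at most $2^n$ sets $Z$. The failure probability is at most $2^{n-2m't}<2^{-n}\le1/2$. ∎

## C Proof of Theorem 2(a)

**Lemma 4.** *Let $N$ and $M\ge m^*$ be powers of two with $M^{F_{L+1}}\ge N$, and let $B=\eta^2N/M$. Some function equals 0 on all inputs with at most $B$ ones and 1 on all inputs with at most $B$ zeros, and is computed by both of the following:*

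- *a 2-state cluster program with at most $L$ rounds of 40 queries, which delivers the value to every node;*
- *an AND/OR circuit of depth at most $L$ with at most $N$ gates per level.*

*Proof.* Let $m_\ell=M^{F_{\ell+2}}/\eta$ for $\ell\ge-1$. Then
$$m_{\ell+1}=\eta\,m_\ell m_{\ell-1},\qquad m_{\ell-1}\le m_\ell\le m_{\ell-1}^2\qquad(\ell\ge0).$$
Let $J\ge0$ be least with $m_J>\eta N$, so that $J\le L-1$. If $J=0$, then $B<1$ and the OR of all inputs works. Assume $J\ge1$.

For $0\le\ell<J$, partition the nodes into *$\ell$-clusters* of size $m_\ell$. Use Lemma 3 to give every node 40 picks among the $\ell$-clusters. The groups are the $(\ell+1)$-clusters if $\ell+1<J$, and the single group $[N]$ if $\ell+1=J$.

Set $y^0=x$. Let $y^{\ell+1}_v$ be the NOR of $y^\ell$ over all nodes of the clusters picked by $v$. Call level $\ell$ *sparse* if $y^\ell$ has at most $\eta N/m_\ell$ ones.

*Step 1: if $\ell<J$ and at most $\eta N/m_{\ell+1}$ of the $\ell$-clusters are all zero in $y^\ell$, then level $\ell+1$ is sparse.* Let $Y$ be the set of these clusters. The ones of $y^{\ell+1}$ are the nodes whose picks all lie in $Y$, and there are none if $Y$ is empty. Otherwise,
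$$|Y|\le\frac{N}{m_\ell m_{\ell-1}}\le\frac N{m_\ell}\,m_\ell^{-2/5}.$$
By Lemma 3(a), any $|Y|$ nodes pick more than $|Y|$ clusters. Hence there are fewer than $|Y|$ ones.

*Step 2: if level $\ell$ is sparse and $\ell+2\le J$, then level $\ell+2$ is sparse.* At most an $\eta$ fraction of the $\ell$-clusters contain a one. The zeros of $y^{\ell+1}$ are the nodes that pick such a cluster. By Lemma 3(b), at most $N/(m_\ell m_{\ell+1})=\eta N/m_{\ell+2}$ of the $(\ell+1)$-clusters are all zero. Step 1 now applies.

If $x$ has at most $B=\eta N/m_0$ ones, then level 0 is sparse, and so are all even levels up to $J$. If $x$ has at most $B$ zeros, then at most $B/m_0\le\eta N/m_1$ of the 0-clusters are all zero. So level 1 is sparse, and so are all odd levels up to $J$.

If level $J$ is sparse, then $y^J$ has no ones. If level $J-1$ is sparse, Lemma 3(b) with the single group shows that $y^J$ has fewer than $N/4$ zeros. Thus the OR of $y^J$, negated if necessary, is the required function. Each level takes one round or one layer of gates, and the final OR takes one more. ∎

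For general $N$, use only the first $N'$ nodes, where $N'$ is the largest power of two not exceeding $N$. Let $M$ be the least power of two that is at least $\max\{m^*,N^{1/F_{L+1}}\}$. Then $\eta^2N'/M\ge cN^{1-1/F_{L+1}}$ for an absolute $c>0$. Lemma 2 gives the transformer, which we pad with identity blocks. ∎

## D Proof of Theorem 2(b)

The case $L=1$ only requires a nonconstant output. Let $L\ge2$ and $M=\lfloor N^{2^{1-L}}\rfloor$. We use only $M^{2^{L-1}}=(1-o(1))N$ nodes, and from now on $N$ denotes this number. Put $m_\ell=M^{2^\ell}$, so that $m_{\ell+1}=m_\ell^2$ and $m_{L-1}=N$. We take $M$ large in terms of $L$.

### D.1 Cores

For all large $m$, there is a 400-regular multigraph on $m$ vertices whose nontrivial adjacency eigenvalues have absolute value at most 50 (Friedman, 2008). Call a nonempty vertex set $A$ a *core* if each of its vertices has at least 100 neighbours in $A$, counted with multiplicity. We need two facts.

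1. *Every core has at least $m/8$ vertices.* The eigenvalue bound gives $100|A|\le400|A|^2/m+50|A|$.
2. *The complement of any set of at most $m/4$ vertices contains a core.* The degrees sum to $400m$, and deleting the set lowers this sum by at most $200m$. Now repeatedly delete vertices of current degree below 100. Each deletion lowers the sum by less than 200, so the process stops before the graph is empty.

### D.2 The network

For $1\le\ell\le L-1$, partition the nodes into $n_\ell=N/m_{\ell-1}$ clusters of size $m_{\ell-1}$. Each cluster has a Boolean *level-$\ell$ switch*. A level-1 switch is the AND of the features in its cluster.

For $1\le\ell\le L-2$, use Lemma 3 to give each node 40 picks among the level-$\ell$ switches. The groups are the clusters of size $m_\ell$. A node is *lit* if at least 20 of its picks are on. Place a graph from D.1 on each cluster of size $m_\ell$. The level-$(\ell+1)$ switch of that cluster is on exactly when its lit nodes form a core. The output $f$ is the OR of the level-$(L-1)$ switches.

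This is a 3-state cluster program. In round $\ell\le L-2$, each node evaluates the level-$\ell$ switches picked by itself and by its 400 neighbours. It records whether it is unlit, lit with at least 100 lit neighbours, or lit with fewer.

Evaluating a switch takes at most two queries. At level 1, we ask whether the cluster contains a zero. At higher levels, we ask whether it contains a lit node, and whether it contains a lit node with too few lit neighbours. In round $L-1$, each node evaluates the level-$(L-1)$ switch of its own cluster. Round $L$ takes the OR. Lemma 2 applies with $h_0=80\cdot401$.

### D.3 No small set controls the output

Fix at most $B=\eta N/M$ features. Let $Q$ be the resulting subcube, and let $x^0\in Q$ have all free features equal to 0. Put $w_\ell=40^{L-1-\ell}N/m_\ell$.

**Claim.** For $1\le\ell\le L-1$, there are sets $U_\ell$ and $Z_\ell$ of level-$\ell$ switches such that:

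1. $|U_\ell|\le\eta N/m_\ell$ and $|Z_\ell|\le\eta n_\ell$.
2. At $x^0$, only switches in $U_\ell$ are on.
3. Any prescription of values to at most $w_\ell$ switches is realized by some input in $Q$, provided that no switch in $Z_\ell$ is required to be on and none in $U_\ell$ is required to be off.

For $\ell=1$, let $U_1$ consist of the clusters whose features are all fixed, and $Z_1$ of the clusters with some fixed feature. Then $|U_1|\le B/M$ and $|Z_1|\le B$, which is item 1. Items 2 and 3 hold because the clusters are disjoint.

Assume the claim for some $\ell\le L-2$. For large $M$, Lemma 3(a) applies to all sets of at most $40^LN/m_\ell$ nodes, since $n_\ell m_{\ell-1}^{-2/5}=m_{\ell-1}^{3/5}N/m_\ell$.

*From switches to nodes.* Let $U'$ be the set of nodes with at least 12 picks in $U_\ell$. Let $Z'$ be the set of nodes with some pick in $Z_\ell$. Every $W\subseteq U'$ in the range of Lemma 3(a) satisfies $36|W|\le|U_\ell|+28|W|$. That range includes the size $\lfloor|U_\ell|/8\rfloor+1$, so $|U'|\le|U_\ell|/8$. At $x^0$, only nodes of $U'$ are lit.

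Consider a set $W$ of at most $m_\ell w_{\ell+1}=w_\ell/40$ nodes. Its $40|W|$ picks take at least $36|W|$ values, so at least $32|W|$ values occur exactly once. Some node therefore has 32 such picks. Assign them to it, remove it from $W$, and repeat. Every node of $W$ receives 32 of its picks, and these sets are pairwise disjoint.

To light a node outside $Z'$, require its 32 assigned switches to be on. To keep a node outside $U'$ unlit, require those of its assigned switches that are outside $U_\ell$ to be off. At most $8+11=19$ of its picks are then on. By item 3, all these requirements can be met at once.

*From nodes to switches.* Let $U_{\ell+1}$ consist of the clusters with at least $m_\ell/8$ nodes in $U'$. Let $Z_{\ell+1}$ consist of the clusters that meet $U'$ or have at least a quarter of their nodes in $Z'$. Using Lemma 3(b) for the second bound,
$$|U_{\ell+1}|\le\frac{8|U'|}{m_\ell}\le\frac{\eta N}{m_{\ell+1}},\qquad |Z_{\ell+1}|\le|U'|+\frac{n_\ell}{m_\ell}\le\Big(\frac\eta8+\frac1M\Big)n_{\ell+1}\le\eta n_{\ell+1}.$$
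Item 2 follows from the first fact about cores.

For item 3, consider a cluster outside $Z_{\ell+1}$ that must be on. It contains a core that avoids $Z'$. Light that core and keep the other nodes of the cluster unlit, which is allowed because the cluster avoids $U'$. For a cluster outside $U_{\ell+1}$ that must be off, keep all its nodes outside $U'$ unlit. Fewer than $m_\ell/8$ of its nodes can then be lit, so they do not form a core. These prescriptions involve at most $m_\ell w_{\ell+1}$ nodes, which proves the claim.

At level $L-1$ we have $|U_{L-1}|\le\eta<1$, so $f(x^0)=0$. Some switch lies outside $Z_{L-1}$ and $w_{L-1}=1$, so $f=1$ somewhere on $Q$. Hence $\mathrm{ctrl}(f)>\eta N/M$, which is the required bound. ∎

## E Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The lower bound is Lemma 4, with $M$ chosen as in Appendix C and a number of inputs of order $N/(L+1)$.

For the upper bound, say that a gate *fires* if some wire carries 1 into it, for an OR gate, or 0 into it, for an AND gate. Otherwise it is *quiet*. Inputs have depth 0, and we call their two values firing and quiet as well.

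Let $R=N^{1/F_{L+1}}$. We may assume $R\ge2$, and we put $M=\lfloor R/2\rfloor\ge R/4$. Define $c_\ell=(2M)^{F_{\ell+2}-1}$, so that $c_{-1}=c_0=1$ and $c_{\ell+1}=2Mc_\ell c_{\ell-1}$.

We build nested subcubes $Q_\ell$ on which, for every vertex of depth at most $\ell$, firing is $c_{\ell-1}$-cheap and being quiet is $c_\ell$-cheap. The whole cube serves as $Q_0$.

A gate of depth $\ell+1$ fires exactly when one of a set of events holds, each of the form "$j$ fires" or "$j$ is quiet". List the two kinds separately, and apply Lemma 1 twice with $h=k=1$ and $P=N$. Use $m=Mc_{\ell-1}$ for the firing events and $m=Mc_\ell$ for the quiet events. Together these fix at most $\frac{2N}M(2+F_{\ell+2}\ln R)$ inputs.

Afterwards each gate of depth $\ell+1$ either fires with certainty, or has fewer than $Mc_{\ell-1}$ open firing events and fewer than $Mc_\ell$ open quiet events. In the second case, if the gate fires at $x$, we certify one event at cost at most $c_\ell$. If it is quiet at $x$, we refute each open firing event at cost $c_\ell$ and each open quiet event at cost $c_{\ell-1}$. The total is at most $2Mc_\ell c_{\ell-1}=c_{\ell+1}$, as required.

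On $Q_{L-1}$, the output gate is either constant or can be made to fire by fixing at most $c_{L-1}\le N/R$ inputs. Since $\ln R\ge\ln2$ and $\sum_{\ell=0}^{L-2}F_{\ell+2}\le2F_{L+1}$, we have fixed $O((N/R)\log N)$ inputs in all. ∎

**Corollary 1.** A circuit for this problem has breakdown number greater than $n/3$. By Theorem 3, its size is at least $n^{1+1/F_{d+1}}$ for large $n$.

Conversely, choose a power of two $N=O(n^{1+1/(F_{d-1}-1)})$ for which Lemma 4, at depth $d-2$, tolerates $n$ errors. Feed that circuit $N$ majorities, each of $t$ independently sampled input bits, where $t$ is the least odd integer with $t\ge18(2+\ln(N/n))$.

On an input that satisfies the promise, each majority errs with probability at most $e^{-t/18}$, by Hoeffding's inequality. So at least $n$ of them err with probability at most $(eN/n)^ne^{-tn/18}\le e^{-n}$. Some choice of samples therefore works for all of the at most $2^n$ inputs. Each majority has a depth-2 circuit with $O(2^t)=O((N/n)^{13})$ gates. The total size is $O(dN(N/n)^{13})=n^{1+O(\varphi^{-d})}$. ∎

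## F Proof of Theorem 4

**(a)** By uniform continuity, choose $\delta>0$ such that $\Phi(a,\cdot)$ changes by at most $\epsilon$ when the histogram moves by less than $3\delta$ in the maximum norm. A *test* is a pair $(a,\theta)$ with $a\in\Sigma$ and $\theta\in\delta\mathbb Z\cap[0,1]$. It asks whether $\mu_x(a)\ge\theta$, and it is *clear* if $|\mu_x(a)-\theta|\ge\delta$.

Let $N'$ be the largest power of two not exceeding $N$. Fix a power of two $M\ge m^*$ and put $\beta=\eta^2/M$. In the first round, each of the first $N'$ nodes reads the features of $t$ prescribed nodes, using singleton clusters. It answers every test from its sample.

Choose the samples independently and uniformly. For a fixed input and a clear test, Hoeffding's inequality shows that more than $\beta N'$ answers are wrong with probability at most $2^{N'}e^{-2t\delta^2\beta N'}$. There are at most $|\Sigma|^{2N'}$ inputs and $|\Sigma|(1+1/\delta)$ tests. For a sufficiently large $t$ that does not depend on $N$, one choice of samples therefore leaves at most $\beta N'$ wrong answers for every input and every clear test.

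Now run the program of Lemma 4 for all tests in parallel, with $L=\lceil\log_\varphi\log_2N\rceil+1$. Its hypothesis holds because $F_{L+1}\ge\varphi^{L-1}\ge\log_2N$. In the last round, all $N$ nodes obtain the same answers, and these are correct on all clear tests.

Suppose two histograms differ by at least $3\delta$ in some coordinate. Then some test is clear for both and has opposite answers on them. So any two inputs that produce the same answers have histograms less than $3\delta$ apart.

Each node keeps its own feature $a$ in its state. It outputs $\Phi(a,\mu)$, where $\mu$ is the histogram of a fixed input that produces the observed answers. This is a linear function of its one-hot state, and its error is at most $\epsilon$. The numbers of states and queries do not depend on $N$, and there are at most $\log_\varphi\log_2N+3$ rounds. Lemma 2 gives the transformer.

**(b)** Choose $a,\mu,\nu$ with $\|\Phi(a,\mu)-\Phi(a,\nu)\|_\infty>2\epsilon$. Choose $\delta>0$ such that this inequality persists when $\mu$ and $\nu$ each move by at most $3\delta$. We may assume $N\ge1/\delta$. With $\Lambda$ and $s$ as in Theorem 1, choose $R_0\ge2$ such that $17\Lambda hks(1+\ln R)/R\le\delta$ for all $R\ge R_0$.

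Suppose that $N^{1/\Lambda^{L-1}}\ge R_0$. Start the proof of Theorem 1 from the subcube $x_1=a$. It freezes the output at node 1 by fixing at most $\delta N$ further features.

Take two inputs whose histograms are within $1/N$ of $\mu$ and of $\nu$, and overwrite all fixed features in both. The new histograms are within $3\delta$ of $\mu$ and $\nu$. At node 1, the k-MIP outputs coincide while the outputs of $T_{full}$ differ by more than $2\epsilon$. This contradicts the error bound.

Hence $\Lambda^{L-1}>\log_2N/\log_2R_0$, which gives $L\ge\log_\Lambda\log_2N-O(1)$. ∎
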